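\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}

\newtheorem{thm}{Theorem}
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{defi}[thm]{Definition}
\newtheorem{exa}[thm]{Example}

\newcommand{\tb}{\mathrm{TB}}
\newcommand{\Z}{\mathbb{Z}}
\DeclarePairedDelimiter\ceil{\lceil}{\rceil}
\DeclarePairedDelimiter\floor{\lfloor}{\rfloor}

\title{Wealth Thresholds for Unitary Richman-bidding Scoring Games}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In unitary Bidding Cumulative Subtraction, two players divide a heap of identical items by discrete Richman auctions, one item at a time. Larsson, Patel and Rai (2020) proved that each position has a unique equilibrium outcome, that the outcomes eventually have period 2 in the heap size, and that this happens by a heap size quadratic in the total budget. We give a short proof of all three results, by tracking the wealth that a player needs for a given score. These thresholds obey an averaging rule, which Develin and Payne (2010) found under a different tie-breaking convention. The rule preserves order, and this fact replaces the case analysis of the original proof. If $h$ is half the total budget, rounded up, then the period sets in by heap size $h^2-h+1$. We also find the limit outcomes in closed form.
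\end{abstract}

\section{Introduction}\label{sec:intro}

Imagine that three items are auctioned, one after another, between you and an opponent, and that each winning bid is paid to the loser. He has \$5. You have no money, only a marker that lets you win a tie. Can you get an item? The first one costs him at least \$1. If you then bid that dollar, the second costs him at least \$2, and now you are the richer player and take the third. With a thousand items you will still trail by only two. To see why, it helps to fix the score that you want and ask how rich you must be to get it.

Here are the rules of the \emph{unitary} games of Larsson, Patel and Rai \cite{LPR}. Left (she) has $p$ dollars and Right (he) has $q$ dollars, where $p,q\ge 0$ are integers and the total budget $\tb=p+q$ is fixed. One of them holds the marker. A heap contains $x$ items. While it is nonempty, both players submit sealed bids, which are nonnegative integers within their budgets. The higher bidder takes one item and pays the winning bid to the opponent. If the bids are equal, the holder of the marker must take the item, and gives the opponent both the bid and the marker. The \emph{score} is Left's number of items minus Right's. Left maximizes it and Right minimizes it.

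\subsection{Related Work}

For real-valued bids, Lazarus, Loeb, Propp and Ullman \cite{LLPU} showed that the budget needed to win is the average of the budgets needed after the two players' best moves. Develin and Payne \cite{DP} treated integer bids. They placed money and marker on one ordered scale and found a rounded averaging rule \cite[Theorem 3.7]{DP}. Our notion of wealth is their scale, and our recursion \eqref{eq:t} is their rule written in integers. Avni and Sadhukhan \cite{AS} extended the rule to energy and mean-payoff games.

In \cite{DP,AS}, however, the holder of the marker may decline to use it. Aghajohari, Avni and Henzinger \cite[Example 1.1]{AAH} showed that if its use is compulsory, as it is here, then a bidding game need not have a value in pure strategies. So the averaging rule needs a proof in our setting. For more on bidding combinatorial games, see the survey \cite{KL}.

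The only earlier proof that we know of the three results below is the one in \cite{LPR}. It obtains the equilibrium from separate lemmas on budget monotonicity, marker monotonicity and marker worth. It then shows, in ten cases, that the outcomes are monotone along heap sizes of one parity, bounds them by a stationary table, and counts the possible changes. We borrow this last plan and apply it to thresholds, for which monotonicity is immediate. None of our proofs relies on a cited result.

\subsection{Our Contribution}

We reprove the three main results of \cite{LPR}, for all unitary games. Theorem~\ref{thm:eq} gives the unique equilibrium and its recursion \cite[Theorem 13]{LPR}. The main new observation is that neighboring thresholds are separated by an even number, which makes the compulsory marker harmless. Theorem~\ref{thm:period} gives both the eventual period 2 and the quadratic bound \cite[Theorems 25 and 28]{LPR}. These proofs are complete by the end of Section~\ref{sec:period}.

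The rest is supplementary. In Section~\ref{sec:limit} we find the limit outcomes. This proves \cite[Conjecture 29]{LPR}, with a parity correction for odd $\tb$, and shows that the quadratic order is best possible. In Section~\ref{sec:general} we reprove the uniqueness criterion for general rulesets \cite[Theorem 3]{LPR}.

\section{Wealth and Equilibrium}\label{sec:wealth}

Throughout, let
\[
n=\tb+1\qquad\text{and}\qquad h=\floor{n/2}=\ceil{\tb/2}.
\]
We count the marker as half a dollar, and double everything to stay in the integers.

\begin{defi}[Wealth]
A player with $p$ dollars has \emph{wealth} $k=2p+m$, where $m=1$ if the player holds the marker and $m=0$ otherwise.
\end{defi}

The wealths of the two players sum to $2n-1$. Hence a position is given by the heap size $x$ and Left's wealth $k\in\{0,\ldots,2n-1\}$.

\begin{defi}[Equilibrium]
The \emph{maximin value} $V_x(k)$ is the optimal score, found by backward induction, when Left must reveal her bid first in every auction. The \emph{minimax value} is the optimal score when Right must do so. The game has a \emph{unique equilibrium} if the two values agree at every position.
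\end{defi}

The maximin value never exceeds the minimax value. If they agree everywhere, then each auction has a saddle point in pure bids, and all equilibria give the same score. As in \cite{LPR}, it is this score that is unique, since there may be several optimal bids. The \emph{outcome} $o_p(x)=V_x(2p+1)$ is the value when Left has $p$ dollars and the marker. Note that every score has the parity of $x$.

\section{Unitary Games}

\subsection{Thresholds and the Unique Equilibrium}\label{sec:eq}

Let us first define a table of integers, without reference to the game.

\begin{defi}[Thresholds]
Let $t_0(s)$ equal $0$, $n$ or $2n$ according as the integer $s$ is negative, zero or positive. For $x\ge 0$ and $s\in\Z$, let
\begin{equation}\label{eq:t}
t_{x+1}(s)=\ceil*{\frac{t_x(s-1)}{2}}+\floor*{\frac{t_x(s+1)}{2}}.
\end{equation}
\end{defi}

\begin{exa}\label{ex:table}
For $\tb=5$ the thresholds are as follows. All entries further left are $0$, and all entries further right are $12$.
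\[
\begin{array}{|c||c|c|c|c|c|c|c|}
\hline
x\setminus s & -3&-2&-1&0&1&2&3\\ \hline\hline
0 & 0&0&0&6&12&12&12\\
1 & 0&0&3&6&9&12&12\\
2 & 0&1&3&6&9&11&12\\
3 & 0&1&4&6&8&11&12\\
4 & 0&2&4&6&8&10&12\\
5 & 1&2&4&6&8&10&11\\
6 & 1&3&4&6&8&9&11\\
\ge 7 & 1&3&5&6&7&9&11\\ \hline
\end{array}
\]
In the opening example your wealth is $1$. Since $t_3(-2)\le 1<t_3(0)$ and $t_{1000}(-3)\le 1<t_{1000}(-1)$, the next theorem gives the scores $-1$ and $-2$.
\end{exa}

\begin{thm}[Unique Equilibrium]\label{thm:eq}
In a unitary game with heap size $x$ and Left wealth $k$, the maximin and minimax values both equal the unique integer $v\equiv x\pmod 2$ such that
\begin{equation}\label{eq:v}
t_x(v-1)\le k<t_x(v+1).
\end{equation}
Moreover $o_p(0)=0$ and, for $x>0$,
\begin{equation}\label{eq:o}
o_p(x)=\max_{0\le \ell\le \min(p,q)}\ \min\Bigl(\{1-o_{q+\ell}(x-1)\}\cup\{o_{p+r}(x-1)-1 : \ell<r\le q\}\Bigr).
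\end{equation}
\end{thm}

Formula \eqref{eq:o} is the recursion of \cite[Theorem 13]{LPR}, in which the bids $\ell>q$ contribute no terms. The proof uses one lemma about the table and one about the game.

\begin{lemma}[Symmetry and Separation]\label{lem:table}
For all $x\ge 0$ and $s\in\Z$:
\begin{itemize}
\item[(a)] $t_x(s)+t_x(-s)=2n$, and $t_x(s)\ge 0$, with equality if $s<-x$.
\item[(b)] Some even integer $e$ satisfies $t_x(s-1)\le e\le t_x(s+1)$. Equivalently, the first summand in \eqref{eq:t} is at most the second.
\end{itemize}
\end{lemma}

\begin{proof}
Both parts hold for $x=0$, with $e=0$ or $e=2n$. Part (a) passes from $x$ to $x+1$ by \eqref{eq:t}, because $\ceil{A/2}+\floor{(2n-A)/2}=n$ for every integer $A$. If (b) holds for $x$, then each sum \eqref{eq:t} is at least twice its first summand and at most twice its second. Hence
\[
t_{x+1}(s-1)\le 2\floor{t_x(s)/2}\le 2\ceil{t_x(s)/2}\le t_{x+1}(s+1),
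\]
which gives (b) for $x+1$.
\end{proof}

\begin{lemma}[Threshold Strategy]\label{lem:strategy}
On a heap of size $x$, a player with wealth at least $t_x(s)$ can finish with a lead of at least $s$ items, even when revealing every bid first.
\end{lemma}

\begin{proof}
The rules are symmetric, so let the player be Left, with wealth $k=2p+m$. We use induction on the heap size. If $t_0(s)\le k$, then $s\le 0$ because $k<2n$, so the claim holds for the empty heap.

Now let $k\ge t_{x+1}(s)=a+b$, where $a=\ceil{t_x(s-1)/2}$ and $b=\floor{t_x(s+1)/2}$. Lemma~\ref{lem:table} gives $0\le a\le b$. Thus $k\ge 2a$, so $p\ge a$, and Left may bid $\ell=p-a$.

If she wins the item, she keeps $a$ dollars, so her wealth is at least $2a\ge t_x(s-1)$. If she loses it, then either she receives at least $\ell+1$ dollars, or $m=0$ and she receives $\ell$ dollars and the marker. Her wealth is then at least
\[
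k+2\ell+m+1=2(k-a)+1\ge 2b+1\ge t_x(s+1).
\]
By induction, she secures a lead of at least $s-1$ on the remaining $x$ items in the first case, and at least $s+1$ in the second. Her total lead is at least $s$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:eq}]
By Lemma~\ref{lem:table}, $t_x(s)$ increases weakly from $0$ to $2n$ as $s$ runs through either parity class. So $v$ exists, is unique, and is non-decreasing in $k$. Left has wealth $k\ge t_x(v-1)$, and Right has wealth
\[
2n-1-k\ge 2n-t_x(v+1)=t_x(-v-1).
\]
By Lemma~\ref{lem:strategy}, the maximin value is at least $v-1$ and the minimax value is at most $v+1$. Both have the parity of $v$, so both equal $v$.

For \eqref{eq:o}, let Left hold the marker and bid $\ell$, and let Right bid $r$. If $r>\ell$, the result is $o_{p+r}(x-1)-1$. If $r=\ell$, it is $1+V_{x-1}(2(p-\ell))$, which equals $1-o_{q+\ell}(x-1)$ by symmetry of the players. If $r<\ell$, it is $1+V_{x-1}(2(p-\ell)+1)$. Since $V_{x-1}$ is non-decreasing, Right weakly prefers tying a bid $\ell\le q$ to underbidding it, and Left weakly prefers the bid $q$ to any larger bid. Deleting these options from the maximin leaves \eqref{eq:o}.
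\end{proof}

\subsection{A Staircase and a Quadratic Bound}\label{sec:period}

In Example~\ref{ex:table}, the middle column is constant, and the columns to its left grow toward the staircase $1,3,5$. The same picture proves the second theorem.

\begin{thm}[Period 2 with a Quadratic Bound]\label{thm:period}
In a unitary game, $V_{x+2}(k)=V_x(k)$ for all $k$ and all $x\ge h^2-h+1$, where $h=\ceil{\tb/2}$.
\end{thm}

\begin{proof}
Let $u_x(j)=t_x(-j)$ for $j\ge 0$. By Lemma~\ref{lem:table}(a), $u_x$ determines $t_x$, and $u_x(0)=n$ for all $x$. For $j\ge 1$ we have $u_0(j)=0$ and
\begin{equation}\label{eq:u}
u_{x+1}(j)=\floor{u_x(j-1)/2}+\ceil{u_x(j+1)/2}.
\end{equation}
This update preserves the entrywise order of sequences. It also fixes the staircase
\[
g(0)=n,\qquad g(j)=\max\{2(h-j)+1,\,0\}\quad (j\ge 1),
\]
because $\floor{g(j-1)/2}=\max\{h-j+1,0\}$ and $\ceil{g(j+1)/2}=\max\{h-j,0\}$ for $j\ge1$. Since $u_0\le u_1$ and $u_0\le g$, it follows that
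\[
u_0\le u_1\le u_2\le\cdots\le g.
\]
The integer $\sum_{j\ge 1}u_x(j)$ equals $h$ at $x=1$, and it never exceeds $1+3+\cdots+(2h-1)=h^2$. It increases at every step until $u_{x+1}=u_x$, and after that nothing changes. Hence $t_x$ is independent of $x$ for $x\ge h^2-h+1$. In this range, \eqref{eq:v} shows that $V_x(k)$ depends on $x$ only through its parity.
\end{proof}

The bounds computed in the proof of \cite[Theorem 28]{LPR} are $h^2+1$ for even $\tb$ and $h^2-h+3/2$ for odd $\tb$. Theorem~\ref{thm:period} implies both.

\subsection{The Limit Outcomes}\label{sec:limit}

A few more lines show that the staircase is attained.

\begin{prop}[Limit Outcomes]\label{prop:limit}
Consider a unitary game with $x\ge h^2-h+1$, and let $\sigma$ be $p-\tb/2$, rounded away from zero if it is not an integer. Then $u_x=g$, and $o_p(x)$ is whichever of $\sigma$ and $\sigma+1$ has the parity of $x$.
\end{prop}

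\begin{proof}
The sequence $u=u_x\le g$ is fixed by \eqref{eq:u}. Writing $u(j)=\ceil{u(j)/2}+\floor{u(j)/2}$ there, we see that $\ceil{u(j)/2}-\floor{u(j-1)/2}$ is the same for all $j\ge1$. It vanishes for large $j$, and hence for all $j\ge 1$. So $\ceil{u(j)/2}$ equals $h$ at $j=1$ and drops by at most one at each step. This gives $u(j)\ge 2(h-j)+1$, and therefore $u=g$.

By Lemma~\ref{lem:table}(a), the inequality $t_x(s)\le 2p+1$ now reads $s\le p-\ceil{\tb/2}$ if $s\le 0$, and $s\le p-\floor{\tb/2}$ if $s>0$. Thus it holds exactly when $s\le\sigma$, and \eqref{eq:v} becomes $v-1\le\sigma<v+1$.
\end{proof}

For even $\tb$, these are the automaton entries predicted in \cite[Conjecture 29]{LPR}. For odd $\tb$, the automaton as printed there assigns one number $\beta(2p-\tb)$ to heaps of both parities, which the parity of the score rules out. Our formula agrees with $\beta$ for odd $x$ if $2p>\tb$, and for even $x$ if $2p<\tb$. The automaton's update rule $o_p(x+1)=1-o_q(x)$ then gives the other entries.

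\begin{prop}[Quadratic Lower Bound]\label{prop:lower}
If the values of a unitary game have period 2 from heap size $x$ onward, for all wealths, then $x>\tb^2/12-1$.
\end{prop}

\begin{proof}
We may assume $h\ge1$. For $s\not\equiv y\pmod 2$, \eqref{eq:v} shows that $t_y(s)$ counts the wealths $k$ with $V_y(k)<s$. Hence $u_y(j)$ already equals its limit $g(j)$ whenever $y\ge x$ and $j\not\equiv y\pmod 2$. Since $u_x\le u_{x+1}\le g$, we get $u_{x+1}=g$.

In \eqref{eq:u}, index $0$ sends $h$ to index $1$, and each index $j\ge1$ sends its larger half to $j-1$ and its smaller half to $j+1$. So $\sum_j j\,u_y(j)$, which starts at $0$, grows by at most $h$ per step. Therefore
\[
(x+1)h\ge\sum_j j\,g(j)=\frac{h(h+1)(2h+1)}{6},
\]
and $x+1>h^2/3\ge\tb^2/12$.
\end{proof}

\section{General Rulesets}\label{sec:general}

This section is independent of the thresholds. Following \cite{LPR}, replace the heap by any scoring ruleset in which every play is finite. Bids come from a common set $\mathcal B\subseteq\{0,\ldots,\tb\}$, some player can always bid, and a sole bidder wins the auction. The winner makes a weighted move or, lacking a move, ends the game with a penalty that does not depend on the budgets. The three properties that define the class $\mathcal U$ in \cite{LPR} amount to the hypothesis below. The proof is a variant of the bid-raising argument given there; compare also local determinacy in \cite{AAH}.

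\begin{prop}[Uniqueness Criterion]
If the maximin value of such a ruleset is non-decreasing in Left's wealth at every position, then the game has a unique equilibrium.
\end{prop}

\begin{proof}
By backward induction, we may assume that the maximin and minimax values agree after any move. It remains to find a saddle point in the current auction. This is trivial if only one player can bid, so suppose that both can, and by symmetry let Left hold the marker. Let $c$ be the minimax value. Let $F(k)$ be the value if Left wins the auction and is left with wealth $k$; by hypothesis, $F$ is non-decreasing. Call a legal Left bid $\ell$ \emph{safe} if $F(2(p-\ell))\ge c$. Any win with a safe bid is worth at least $c$.

Let $r$ be a legal Right bid that exceeds every safe bid. If Left can win against $r$, then $r$ is a legal but unsafe bid for her. Such a win leaves her wealth at most $2(p-r)$, so it is worth less than $c$. But she has some reply to $r$ that is worth at least $c$, and this reply must lose the auction. Hence $r>\min\mathcal B$, and a Right win with the bid $r$ is worth at least $c$.

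The first conclusion shows that a safe bid exists, since otherwise we could take $r=\min\mathcal B$. The second shows that the largest safe bid guarantees Left at least $c$.
\end{proof}

\section{Discussion}

The thresholds of a unitary game become constant, and the period 2 of the outcomes comes only from the parity of the score. By Theorem~\ref{thm:period} and Proposition~\ref{prop:lower}, the period sets in at a heap size between roughly $\tb^2/12$ and $\tb^2/4$. We have not determined the exact heap size.

We make no claim about periodicity when the winner of an auction may choose how many items to remove. A threshold would then depend on several earlier rows of the table, and the periodicity question raised in \cite{LPR} for such games would need a further argument.

\begin{thebibliography}{9}

\bibitem{AAH}
M.~Aghajohari, G.~Avni and T.~A.~Henzinger.
Determinacy in discrete-bidding infinite-duration games.
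\emph{Logical Methods in Computer Science} 17(1) (2021), 10:1--10:23.

\bibitem{AS}
G.~Avni and S.~Sadhukhan.
Mean-payoff and energy discrete-bidding games.
\emph{CSL 2026}, LIPIcs 363, Article 32. arXiv:2509.00506.

\bibitem{DP}
M.~Develin and S.~Payne.
Discrete bidding games.
\emph{Electronic Journal of Combinatorics} 17(1) (2010). arXiv:0801.0579.

\bibitem{KL}
P.~Kant and U.~Larsson.
Survey on Richman bidding combinatorial games.
In \emph{Games of No Chance 6}, MSRI Publications 71, 2025.

\bibitem{LPR}
U.~Larsson, N.~Patel and R.~K.~Rai.
Discrete Richman-bidding scoring games.
arXiv:2003.05635 (2020). Journal version in \emph{International Journal of Game Theory} (2021). All numbering and comparisons here refer to the arXiv version.

\bibitem{LLPU}
A.~J.~Lazarus, D.~E.~Loeb, J.~G.~Propp and D.~Ullman.
Richman games.
In \emph{Games of No Chance}, MSRI Publications 29, 1996.

\end{thebibliography}

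\end{document}
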